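# Convergence of Forward Gradients without the Descent Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The **forward gradient** estimates a gradient from one directional derivative. Gao, Kuang and Wei [1] proved that SGD with this estimator and a small constant learning rate $\alpha$ satisfies $\min_{k<t}\mathbb{E}\|\nabla f(\theta_k)\|^2=O(1/(\alpha t))+O(\alpha)$. The standard argument integrates the smoothness assumption into the descent lemma, sums the resulting recursion over all iterations, and extracts one iterate from the average. We give a proof with none of these steps. We join the iterates by line segments, add a linear function of time to the expected loss, and take a minimizer. The first-order condition at that single point yields the theorem. The proof is self-contained, needs no additional assumptions, and gives constants at least as good as the original ones.

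## 1 Introduction

Forward-mode automatic differentiation computes a directional derivative in one pass through a model. Baydin et al. [2] used this derivative to build an unbiased gradient estimator and to train without backpropagation. Gao et al. [1] then proved that the resulting method, forward SGD, reaches an approximately stationary point of a smooth, possibly nonconvex objective.

Their theorem asserts the existence of one good iterate, and we locate it directly. The expected loss is bounded below, so at some instant it cannot be falling quickly. Its slope at that instant controls the expected squared gradient at the most recent iterate.

This note does two things: 1. It turns this observation into a proof of the full convergence theorem of [1] (Appendices A and B). 2. It shows that one extra term in the same argument recovers the exact learning rate threshold and noise floor (Appendix C and Section 4.2). The first part does not depend on the second.

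## 2 Related Works

The simplest earlier proof we know is the standard nonconvex SGD argument of Ghadimi and Lan [3, Theorem 2.1], in the form given by Bottou et al. [4, Theorem 4.8], combined with the second moment of the forward gradient. Gao et al. [1] follow this pattern, as do Qin and Huang [5] for a recent variant of the estimator. The second moment is well understood. Nesterov and Spokoiny [6] bound it with a factor $n+4$, and the exact factor $n+2$ follows from [7, Lemma 4.1] or [8, Remark 3.9]. We derive it by a folklore change of basis and claim no novelty for it or for the resulting constants.

Our other tools are also borrowed. Adding a linear function and taking an extremum is the textbook proof of the mean value theorem, and minimizing a perturbed function to find a small slope is the idea of Ekeland's variational principle [9]. Balasubramanian et al. [10] differentiate along an interpolation of Langevin iterates and then integrate in time. Cutkosky et al. [11], following Zhang et al. [12], avoid the descent lemma by evaluating the gradient at a random point of each step, and then telescope. Our contribution is to obtain the SGD bound from a first-order condition at one point of the interpolated trajectory. We are not aware of an earlier proof of this form.

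## 3 Method and Algorithm

### 3.1 Forward Gradients

**Definition 1** (Baydin et al. [2])**.** *For differentiable $f:\mathbb{R}^n\to\mathbb{R}$, the forward gradient at $\theta$ in direction $v$ is the vector $(\nabla f(\theta)\cdot v)\,v$.*

We need only its first two moments, which are computed in Appendix A.

**Theorem 1.** *If $h\in\mathbb{R}^n$ is fixed and $v\sim\mathcal{N}(0,I_n)$, then*

$$\mathbb{E}[(h\cdot v)\,v]=h\qquad\text{and}\qquad\mathbb{E}\|(h\cdot v)\,v\|^2=(n+2)\|h\|^2.$$

### 3.2 Optimization using Forward Gradients

Let $f=\frac1m\sum_{i=1}^m f_i$, with each $f_i:\mathbb{R}^n\to\mathbb{R}$ differentiable. All random draws in the algorithm are independent.

> **Algorithm 1** Forward SGD
>
> **Require:** a fixed initial point $\theta_0$ and a learning rate $\alpha>0$
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Draw $i_k$ uniformly from $\{1,\dots,m\}$ and $v_k\sim\mathcal{N}(0,I_n)$.
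> 2. $g_k\leftarrow(\nabla f_{i_k}(\theta_k)\cdot v_k)\,v_k$
> 3. $\theta_{k+1}\leftarrow\theta_k-\alpha g_k$

The assumptions are those of [1]:

- $f\ge f^*$ for some $f^*\in\mathbb{R}$.
- $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.
- $\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Throughout, we write

$$\Delta=f(\theta_0)-f^*,\qquad K=(n+2)L,\qquad G_k=\mathbb{E}\|\nabla f(\theta_k)\|^2.$$

**Theorem 2.** *For every $0<\alpha\le 1/(2K)$ and every integer $t\ge1$,*

$$\min_{k=0,\dots,t-1}G_k\le\frac{2\Delta}{\alpha t}+2K\sigma^2\alpha.$$

The proof of [1, Theorem 4] gives this statement with $K$ replaced by $L\,\mathbb{E}\|v\|^4=nK$, in both the bound and the condition on $\alpha$. Theorem 2 therefore contains that result, including its explicit constants. Appendix B proves Theorem 2 and deduces the $\epsilon$-form stated as [1, Theorem 2].

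A small modification, given in Appendix C, sharpens the constants.

**Theorem 3.** *For every $0<\alpha<2/K$ and every integer $t\ge1$,*

$$\min_{k=0,\dots,t-1}G_k\le\frac{1}{2-K\alpha}\left(\frac{2\Delta}{\alpha t}+K\sigma^2\alpha\right).$$

## 4 Comparisons

### 4.1 The Standard Proof

Both proofs begin with the two moments of $g_k$ and the Lipschitz bound on the slope of $f$ along a segment. Both end by solving a linear inequality. In between, the standard proof has four steps:

1. Integrate the slope bound to obtain $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac L2\|y-x\|^2$.
2. Turn this into a recursion between $\mathbb{E}f(\theta_k)$ and $\mathbb{E}f(\theta_{k+1})$.
3. Sum the recursion over $k$ and telescope.
4. Bound the smallest $G_k$ by the average.

The first three steps accumulate a local estimate over the whole trajectory, and the fourth returns to a single iterate. We replace all four with the fact that a right derivative is nonnegative at a minimizer.

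The cost is one differentiation under the expectation, which the slope bound itself justifies. The standard proof also bounds the average of the $G_k$. Ours bounds only the minimum, which is what [1] asserts.

### 4.2 Training Dynamics on a Quadratic

Quadratic objectives, studied in more generality in [8], show that examining only one point loses nothing in the threshold or the noise floor. Take $m=2$ and $f_{1,2}(x)=\frac L2\|x\|^2\pm\sigma x_1$. Then $\nabla f(x)=Lx$, and the variance is exactly $\sigma^2$. Expanding $G_{k+1}=L^2\,\mathbb{E}\|\theta_k-\alpha g_k\|^2$ with Theorem 1 gives

$$G_{k+1}=G_k+\alpha L\left[K\sigma^2\alpha-(2-K\alpha)G_k\right].$$

If $\alpha<2/K$, choose $\theta_0$ with $G_0=K\sigma^2\alpha/(2-K\alpha)$. Then $G_k$ is constant and equals the limit of the bound in Theorem 3 as $t\to\infty$. If $\alpha\ge2/K$, then $G_k$ never decreases, even when $\sigma=0$.

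## 5 Conclusions

The convergence theorem for forward SGD follows from two moments of the estimator and one first-order condition. The standard proof was already short, and the simplification is structural: the descent lemma, the recursion, the telescoping sum and the averaging step are all unnecessary. The estimator enters only through (1) and (2) below, so the argument also applies to any conditionally unbiased estimator whose second moment is bounded by an affine function of $\|\nabla f\|^2$.

## A Appendix (Moments of the Forward Gradient)

*Proof of Theorem 1.* Choose an orthonormal basis in which $h=\|h\|(1,0,\dots,0)$. The coordinates $z_1,\dots,z_n$ of $v$ in this basis are independent standard normals, and

$$(h\cdot v)\,v=\|h\|\,(z_1^2,\ z_1z_2,\ \dots,\ z_1z_n).$$

This vector has mean $h$ and mean squared norm $\|h\|^2\,(3+(n-1))$. □

## B Appendix (Convergence of Forward SGD)

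*Proof of Theorem 2.* Given $\theta_k$, the vector $\nabla f_{i_k}(\theta_k)$ has mean $\nabla f(\theta_k)$ and variance at most $\sigma^2$. Averaging first over $v_k$ by Theorem 1, and then over $i_k$, gives

$$\mathbb{E}\|g_k\|^2\le(n+2)(G_k+\sigma^2),\tag{1}$$

$$\mathbb{E}[\nabla f(\theta_k)\cdot g_k]=G_k.\tag{2}$$

All expectations in this proof are finite. Indeed, $\nabla f$ grows at most linearly, so (1) shows inductively that $\theta_k$ and $g_k$ are square integrable, and $f$ grows at most quadratically.

Define $\psi:[0,t]\to\mathbb{R}$ by

$$\psi(k+r)=\mathbb{E}f(\theta_k-r\alpha g_k)+(k+r)\frac{\Delta}{t},\qquad k=0,\dots,t-1,\quad 0\le r\le1.$$

The pieces agree at the integers because $\theta_{k+1}=\theta_k-\alpha g_k$. By the chain rule, Cauchy–Schwarz and the Lipschitz assumption,

$$\left|\frac{d}{dr}f(\theta_k-r\alpha g_k)+\alpha\nabla f(\theta_k)\cdot g_k\right|\le r\alpha^2L\|g_k\|^2.$$

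This dominates the derivative by an integrable variable, uniformly in $r\in[0,1]$, so we may differentiate under the expectation. Thus $\psi$ is continuous, and by (2) its right derivative satisfies

$$\psi'_+(k+r)\le\frac{\Delta}{t}-\alpha G_k+r\alpha^2L\,\mathbb{E}\|g_k\|^2,\qquad 0\le r<1.\tag{3}$$

Since $\psi(t)\ge f^*+\Delta=\psi(0)$, the minimum of $\psi$ is attained at some point $k+r$ with $k\le t-1$ and $0\le r<1$. There $\psi'_+\ge0$, so

$$\begin{aligned}
G_k&\le\frac{\Delta}{\alpha t}+\alpha L\,\mathbb{E}\|g_k\|^2&&\text{by (3)}\\
&\le\frac{\Delta}{\alpha t}+\frac12G_k+K\sigma^2\alpha&&\text{by (1) and }K\alpha\le\tfrac12.
\end{aligned}$$

Subtract $\frac12G_k$ and multiply by $2$. □

**Corollary 2.1.** *For every $\epsilon>0$ there is a learning rate $\alpha>0$ such that $\min_{k<t}G_k\le\epsilon$ for all sufficiently large $t$.*

*Proof.* Choose $0<\alpha\le1/(2K)$ with $4K\sigma^2\alpha\le\epsilon$, and apply Theorem 2 with $t\ge4\Delta/(\alpha\epsilon)$. □

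## C Appendix (Sharper Constants)

*Proof of Theorem 3.* Relations (1)–(3) hold for every $\alpha>0$. Add to $\psi(k+r)$ the term

$$\tfrac12\,r(1-r)\,\alpha^2L\,\mathbb{E}\|g_k\|^2.$$

This term vanishes at the integers, so the new function is continuous and has the same endpoint values. It therefore also has a minimizer $k+r$ with $k\le t-1$ and $0\le r<1$.

The added term has derivative $(\frac12-r)\,\alpha^2L\,\mathbb{E}\|g_k\|^2$, which replaces the factor $r$ on the right of (3) by $\frac12$. The first-order condition at the minimizer and (1) now give

$$G_k\le\frac{\Delta}{\alpha t}+\frac{K\alpha}{2}\,(G_k+\sigma^2).$$

Since $K\alpha<2$, solving for $G_k$ proves the claim. □
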